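# Exact Minimax Forecasting for Supervised Factor Models with Unknown Innovation Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervised factor model is an infinite-order vector autoregression whose coefficient matrices share low-dimensional column and row spaces. Existing theory bounds its prediction error, up to constants and logarithms, when the sample size $T$ is much larger than the dimension $N$. This paper determines the exact minimax prediction error of the Gaussian model when $N/T\to\gamma\in(0,1)$. The factor dynamics are fixed, the loadings and the innovation covariance are unknown and unrestricted, and all estimators are allowed. The answer is a variational formula in which the response and predictor sides enter through separate accuracy matrices. The best affine equivariant estimator has an explicit error, and it is strictly worse than minimax whenever the zero forecast can be beaten. A polynomial-time spectral algorithm, which is given neither the ranks nor the dynamics, approaches the minimax error to any accuracy.

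## 1 Introduction

Large panels of economic and financial series are usually forecast through a few factors. Huang, Lu and Li (2023) formulated this idea for the general linear process and its VAR($\infty$) form,
$$
y_t=\varepsilon_t+\sum_{j\ge1}\Psi_j\varepsilon_{t-j},\qquad y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t,\qquad A_j=U_1G_jU_2', \tag{1.1}
$$
where $y_t\in\mathbb R^N$, and $U_1\in\mathbb R^{N\times r_1}$ and $U_2\in\mathbb R^{N\times r_2}$ are the loadings of the *response* and *predictor* factors. Their rank-constrained group Lasso has error at most of order $(r_1\wedge r_2)N\log T/T$. This requires exponentially decaying coefficients, a well-conditioned innovation covariance $\Sigma_\varepsilon$ and $T\gtrsim N\log^2T$. Wang et al. (2022) and Zheng (2025) give rates for related models. Such bounds say little when $N/T$ is not small. A forecaster then needs to know how much of the predictable variation can be captured at all, and by which method.

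Exact results for proportional $N$ and $T$ are mainly of three kinds. Some describe a particular statistic, such as principal components (Onatski, 2012), the autocovariance matrix used by Lam and Yao (2012) (see Li, Wang and Yao, 2017), or canonical correlations (Bao et al., 2019; Bykhovskaya, Gorin and Sodin, 2025). Others give Bayes risks when the noise covariance is known (Lelarge and Miolane, 2019; Tieplova, Lahiry and Barbier, 2025). Finally, in regression with an arbitrary design covariance, exact risks are available for unrestricted coefficients (Mourtada, 2022) or among equivariant estimators (Dicker, 2013). None of these gives the minimax risk for (1.1). The difficulty is that $\Sigma_\varepsilon$ cannot be estimated consistently. Nor can it be removed by invariance, because the general linear group is not amenable.

The first contribution of this paper is the exact minimax prediction error, over all estimators, with $\Sigma_\varepsilon$ unrestricted and with no decay rate imposed on the coefficients. It is the limit of explicit finite-dimensional minimization problems, and we bound the error of each of them.

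The second contribution concerns affine equivariant methods. These include unpenalized least squares, Gaussian reduced-rank maximum likelihood and the canonical analysis of Box and Tiao (1977). We find the smallest error they can achieve and prove that it is not minimax, except in the trivial regime. This is a forecasting counterpart of the phenomenon found by James and Stein (1961) for covariance matrices.

The third contribution is a polynomial-time algorithm that approaches the minimax error uniformly over the loadings and $\Sigma_\varepsilon$, and that needs no initial estimate.

Several ideas are borrowed. The use of the triangular group goes back to Kiefer (1957) and James and Stein (1961). Our fixed-point equations have the form of the state evolution in Rangan, Schniter and Fletcher (2019). Spectral methods built from inverse conditional covariances, and thresholds defined by positive maps, appear for index models in Mondelli and Montanari (2019) and Defilippis et al. (2025). The resolvent expansion in Lemma B.2 follows the method of Haagerup as developed by Lehner (2001).

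Section 2 states the main results, Section 3 gives the algorithm, Section 4 works out two examples, and Section 5 concludes. Proofs are in the appendices. We write $A'$ for the transpose, $A^+$ for the pseudoinverse, $\preceq$ for the positive semidefinite order and $\Pi_{\mathcal X}$ for the orthogonal projection onto $\mathcal X$. Limits of random quantities are in probability. Integrals over frequencies use $d\omega/2\pi$, and $c,C$ are positive constants free of $N$ and $T$.

## 2 Minimax forecasting of high-dimensional linear time series

### 2.1 Supervised factor models in canonical form

**Assumption 1** (Gaussian factor structure). We observe $y_1,\dots,y_T$ with $y_t=B(z_t',w_t')'$, where $B$ is an unknown invertible $N\times N$ matrix. The $w_t$ are i.i.d. $N(0,I_{N-r})$ and independent of $\{z_t\}$. The latter is a fixed centered stationary Gaussian process in $\mathbb R^r$ with autocovariances $\Gamma(j)$ and $\Gamma(0)=I$. Its spectral density $F$, normalized by $\int F=I$, is continuous and positive definite, and no $v\ne0$ satisfies $F(\omega)v=v$ for all $\omega$.

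**Assumption 2** (Proportional growth). $N/T\to\gamma\in(0,1)$.

Decompositions of this type are used by Box and Tiao (1977) and Gao and Tsay (2022). They cover model (1.1).

**Proposition 1.** *Suppose that the innovations in (1.1) are Gaussian with $\Sigma_\varepsilon\succ0$, that $\sum_j\|\Psi_j\|_{\rm op}<\infty$, and that $\det(I+\sum_j\Psi_j\zeta^j)\neq0$ for $|\zeta|\le1$. Then $y_t$ has the form in Assumption 1 with $r\le r_1+r_2$.*

As $B$ varies, the ranks $(r_1,r_2)$ stay fixed and $\Sigma_\varepsilon$ ranges over all positive definite matrices. An estimator is any sequence $\widehat A=(\widehat A_j)$ of possibly randomized functions of the data with $\sum_j\|\widehat A_j\|_{\rm F}^2<\infty$. Let $\Sigma_y=\operatorname{var}(y_t)$, and define the standardized prediction error
$$
e_{\rm pred}(\widehat A)=\mathbb E_{y^\circ}\Big\|\Sigma_y^{-1/2}\sum_{j\ge1}(\widehat A_j-A_j)y^\circ_{t-j}\Big\|_2^2,
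$$
where $y^\circ$ is an independent copy of the process. The zero forecast has error $e_0=e_{\rm pred}(0)$, which depends only on $F$. We call $g(\widehat A)=e_0-e_{\rm pred}(\widehat A)$ the *gain*.

### 2.2 The variational formula

Let $D$ be a bounded function on a probability space, with positive semidefinite $r\times r$ values and $\int D=I$. For $S\succeq0$, put
$$
D_S=(I+DS)^{-1}D,\qquad m_D(S)=\int D_S,\qquad \mathcal I_D(S)=m_D(S)^{-1}-I-S .
$$
For example, $m_F(S)$ is the error covariance of the Wiener smoother of $z_t$ given $S^{1/2}z_t$ plus standard white noise. For $0\preceq Q\preceq I$, let $\mathcal P(Q)$ be the covariance of the best predictor of $z_t$ from the strict past of $Q^{1/2}z_t+(I-Q)^{1/2}\eta_t$, where $\eta_t$ is independent standard white noise. The map $\mathcal P$ is continuous and increasing, and $e_0=\operatorname{tr}\mathcal P(I)$.

Split the $N$ variables into $K$ consecutive blocks, whose sizes $n_k$ differ by at most one. Put $\delta=\gamma/K$ and $u_k=k\delta$. A *profile* $\sigma$ is a chain of $r\times r$ matrices $I=\sigma_0\succeq\sigma_1\succeq\dots\succeq\sigma_K=0$. The profile of $B$ is given by $\sigma_k=\operatorname{var}(z_t\mid\text{first $k$ blocks of }y_t)$. Define
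$$
\rho_k=\sigma_{k-1}-\sigma_k,\qquad D_k=(1-u_k)\sigma_k,\qquad d_k=(D_{k-1}-D_k)/\delta .
$$
Let $d$ be the function on $[0,1]$ equal to $d_k$ on $(u_{k-1},u_k]$ and to zero on $(\gamma,1]$. Let $(S,V)$ be the largest positive semidefinite solution, which exists by Lemma B.1, of
$$
V=\mathcal I_F(S),\qquad S=\mathcal I_d(V). \tag{2.1}
$$
For $0\le k,l\le K-1$ and $n=k\vee l$, define the blocks
$$
\begin{aligned}
(L_1)_{kl}&=(1+\gamma-u_k-u_l)V^{1/2}D_nV^{1/2}+(1-u_n)(\gamma-u_n)I,\\
(L_2)_{kl}&=\frac{V^{1/2}D_nV^{1/2}}{(1-u_k)(1-u_l)}+\frac{\gamma-u_n}{(1-\gamma)(1-u_n)}I .
\end{aligned}
$$
Both $L_1$ and $L_2$ are positive definite (see the proof of Lemma B.5). The *response accuracy* and *predictor accuracy* are
$$
Q_1=\sum_{k,l}D_kV^{1/2}(L_1^{-1})_{kl}V^{1/2}D_l,\qquad Q_2=\sum_{k,l}\sigma_kV^{1/2}(L_2^{-1})_{kl}V^{1/2}\sigma_l .
$$
Finally, let
$$
g_K(\sigma)=\operatorname{tr}\{Q_1\mathcal P(Q_2)\},\qquad g_K=\inf_\sigma g_K(\sigma). \tag{2.2}
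$$

### 2.3 Asymptotic properties

**Theorem 1** (Minimax prediction error). *Under Assumptions 1 and 2, the limit $g^*=\lim_Kg_K$ exists, and $g_K\le g^*\le g_K+CK^{-1/2}$ with $C$ depending only on $F$ and $\gamma$. For every $\epsilon>0$:*

*(i) every sequence of estimators, even one that uses $F$, satisfies*
$$\sup_B\mathbb P_B\{e_{\rm pred}(\widehat A)\ge e_0-g^*-\epsilon\}\to1;$$

*(ii) some sequence of polynomial-time estimators satisfies*
$$\inf_B\mathbb P_B\{e_{\rm pred}(\widehat A)\le e_0-g^*+\epsilon\}\to1 .$$

The formula can be read as follows. Orthogonalize the $N$ observed series one after another. The coordinates of the factor series in the resulting basis have a variance profile $d$, which nature chooses. The data are as informative about these coordinates as one noisy observation with signal-to-noise matrix $V$. The response and predictor loadings are then estimated from that observation in two different metrics, which gives $Q_1$ and $Q_2$.

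Call an estimator *affine equivariant* if replacing $y_t$ by $Dy_t$ replaces $\widehat A_j$ by $D\widehat A_jD^{-1}$ for every invertible $D$. The law of its gain does not depend on $B$. Call it *block equivariant* if this holds for block lower triangular $D$. For $K=1$ there is a single profile, and (2.1) becomes
$$
\int\{F(\omega)^{-1}+S\}^{-1}=\Big(I+\frac{S}{1-\gamma}\Big)^{-1},\qquad V=\frac{\gamma S}{1-\gamma}. \tag{2.3}
$$
Let $\lambda$ be the spectral radius of the map $A\mapsto\sum_{j\ne0}\Gamma(j)A\Gamma(j)'$ on symmetric matrices.

**Theorem 2** (Affine equivariant estimators). *Under Assumptions 1 and 2, every affine equivariant estimator has $g(\widehat A)\le g_1+o_p(1)$, and this bound is sharp. With $S$ the largest solution of (2.3),*
$$
g_1=\operatorname{tr}\Big[S\{(1+\gamma)S+(1-\gamma)I\}^{-1}\,\mathcal P\big(S(I+S)^{-1}\big)\Big].
$$
*If $\lambda\le\gamma/(1-\gamma)$, then $g_1=g^*=0$. Otherwise $0<g_1<g_2\le g^*$.*

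Hence splitting the variables into two arbitrary halves already improves on every affine equivariant method, uniformly in $B$.

*Remark 1.* The improvement originates on the response side. At the *flat* profile $D_k=(1-u_k/\gamma)I$, the matrix $V$ is the same as for $K=1$. Moreover $(L_2)_{k0}=\sigma_k(L_2)_{00}$, so $Q_2$ is also the same. Thus blocks cannot improve the worst-case predictor accuracy. No profile neutralizes them on the response side as well.

## 3 Algorithm for minimax forecasting

### 3.1 Spectral algorithm with validation

Identify vectors in $\mathbb R^{Nr}$ with $N\times r$ matrices by stacking rows. Let $\Gamma_T(F)$ be the covariance matrix of $T$ consecutive observations with spectral density $F$. For a $T\times N$ matrix $O$ with orthonormal columns and $r\times r$ matrices $e=(e_1,\dots,e_K)$, put $\mathbf e=\operatorname{diag}(I_{n_k}\otimes e_k)$ and
$$
M(F,e)=I+\mathbf e'(O\otimes I_r)'\{\Gamma_T(F)^{-1}-I\}(O\otimes I_r)\mathbf e . \tag{3.1}
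$$
The proofs show that the usable information lies in the near-null space of $M(F,d^{1/2})$. Since $F$ and $d$ are unknown, we search a *dictionary*. It lists all pairs $(F^\circ,e)$, of all dimensions, in which $F^\circ$ is a positive definite trigonometric polynomial and all coefficients are rational. The list is ordered so that its $j$-th entry has dimension at most $j$. Put
$$
\alpha_k=1+\gamma-u_{k-1}-u_k,\qquad \omega_k=\frac1{(1-u_{k-1})(1-u_k)},
$$
and let $c_{kk}=1-u_{k-1}$ and $c_{kl}=\delta$ for $l>k$. Then $\delta d_k=\sum_{l\ge k}c_{kl}\rho_l$. In computations $\gamma$ is replaced by $N/T$.

**Algorithm 1.** *Input:* the number of blocks $K$ and a running order $p$.

1. Let $Y$ have the first $T_1=T-\lceil\sqrt T\rceil$ observations as rows, and compute the QR decomposition $Y=\sqrt{T_1}\,OR_Y$.
2. For each of the first $\lfloor\log T\rfloor$ dictionary entries, form (3.1) with $T_1$ in place of $T$. Keep the eigenvectors whose eigenvalues are strictly below the $\lfloor\log T\rfloor$-th smallest.
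3. Let $\widehat X$ be block diagonal, its $k$-th block being an orthonormal basis for the span of the $k$-th blocks of all columns of these eigenvectors. Put $\widehat U_1=R_Y'\widehat X$ and $\widehat U_2=R_Y^{-1}\widehat X$.
4. From $s_t=\widehat U_2'y_t$, $T_1<t\le T$, compute the sample covariance $\widehat C$ and the Yule–Walker coefficients $\widehat\Phi_1,\dots,\widehat\Phi_p$.
5. For $k\le l$, put
$$H_{kl}=\frac{\omega_k1_{\{k=l\}}I-\widehat C_{kl}}{\delta\omega_k},\qquad E_{kl}=H_{kl}(H_{ll}+p^{-1}I)^{-1}.$$
Let $\widehat E$ be block upper triangular with blocks $c_{kl}E_{kl}$, and let
$$\widehat L_{kk'}=\alpha_k1_{\{k=k'\}}I+\delta\sum_{l\ge k\vee k'}c_{k\vee k',l}E_{kl}H_{k'l}' .$$
6. Obtain $\widehat G_j$ from $\widehat L^{-1}\widehat E\widehat\Phi_j$ by keeping the singular values that exceed the $(p+1)$-th largest. Return $\widehat A_j=\widehat U_1\widehat G_j\widehat U_2'$ for $j\le p$, and zero for $j>p$.

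If an inverse does not exist, the output is zero. The output does not depend on the choice of bases within blocks, so it is block equivariant. The cost is $O(\log T)$ decompositions of matrices of order at most $T\log T$.

### 3.2 Theoretical properties

**Theorem 3** (Statistical analysis). *Under Assumptions 1 and 2, for each $K$ and $\epsilon>0$ and all sufficiently large fixed $p$, Algorithm 1 satisfies $\inf_B\mathbb P_B\{g(\widehat A)\ge g_K-\epsilon\}\to1$.*

Ordinary cross-validation is not available here, because the loss involves $\Sigma_y^{-1}$. Step 5 replaces it. A spurious unit direction in block $k$ has out-of-sample variance $\omega_k$, and departures from these values reveal the overlaps with the factors.

## 4 Two examples

For one AR(1) factor with coefficient $\phi\neq0$, put $\kappa=(1+\phi^2)/(1-\phi^2)$. Then $\lambda=\kappa-1$ and $m_F(S)=(1+2\kappa S+S^2)^{-1/2}$, so (2.3) gives
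$$
S=\frac{2(1-\gamma)\{\kappa(1-\gamma)-1\}_+}{\gamma(2-\gamma)}.
$$
With $\phi=1/2$, the zero forecast can be beaten uniformly exactly when $\gamma<2/5$.

For distinct response and predictor factors, let $z_{2t}$ be white noise and $z_{1t}=\vartheta z_{2,t-h}+(1-\vartheta^2)^{1/2}\eta_t$ for a fixed lag $h\ge1$. Then $e_0=\lambda=\vartheta^2$ and $S=sI$, where
$$
s=\frac{\{(1-\gamma)\vartheta^2/\gamma-1\}_+}{1-\vartheta^2},\qquad g_1=\vartheta^2\cdot\frac{s}{(1+\gamma)s+1-\gamma}\cdot\frac s{1+s}.
$$
The point at which $s$ vanishes agrees with the canonical correlation threshold of Bao et al. (2019). For $\vartheta^2=1/2$, the best affine equivariant forecast captures 71% of $e_0$ at $\gamma=0.1$ and 25% at $\gamma=0.25$. The minimax forecast captures strictly more in both cases, and nothing for $\gamma\ge1/3$.

## 5 Conclusion and discussion

This paper identifies the minimax prediction error of the Gaussian supervised factor model with an unrestricted innovation covariance. It shows that affine equivariance is costly, and that the optimum can be approached in polynomial time.

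Three limitations remain. First, the factor dimension is fixed and $F$ is bounded, which excludes growing ranks and long memory. Secondly, the lower bound uses ill-conditioned covariances, so prior bounds on $\Sigma_\varepsilon$ may permit a smaller error. Finally, the guarantee for Algorithm 1 is asymptotic and relies on Gaussianity. In practice a parametric grid would replace the universal dictionary, and finite-sample behavior has not been studied here.

## Appendix A: Results from the literature

**(A1)** The eigenvalues of $\Gamma_T(F)$ lie between the extreme eigenvalues of $F$. The $r^2$ Toeplitz matrices that form it converge jointly in $*$-moments to the entries of $F$ (Gray, 2006).

**(A2)** Two bounded deterministic families of matrices with limiting $*$-moments are asymptotically free in probability when one of them is conjugated by a Haar orthogonal matrix (Collins and Śniady, 2006).

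**(A3)** A family converges *strongly* if the normalized traces and norms of all its $*$-polynomials converge to those in a $C^*$-algebra with a faithful trace. A strongly convergent deterministic family remains so, almost surely, when a GOE matrix is added (Fan, Sun and Wang, 2021). Strong convergence extends to matrix coefficients of fixed size (Male, 2012). For self-adjoint elements it excludes eigenvalues at a fixed distance from the limiting support.

**(A4)** The group of upper triangular matrices with positive diagonal is amenable. Hence it has random elements $U_n$ such that, for each fixed element $R$, the total variation distance between the laws of $RU_n$ and $U_n$ tends to zero (Bondar and Milnes, 1981).

**(A5)** A 1-Lipschitz function on $SO(n)$ deviates from its mean by $\epsilon$ with probability at most $2e^{-cn\epsilon^2}$. The singular values of a $T\times n$ standard Gaussian matrix are within $\sqrt n+O_p(1)$ of $\sqrt T$. The strictly triangular part of an $n\times n$ one has norm at most $C\sqrt n$ with probability tending to one (Vershynin, 2018).

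## Appendix B: Technical details

### B.1 More notations and preliminaries

After a lower triangular change of variables, $\Sigma_y=I$ and $z_t=\beta'y_t$, where $\beta'\beta=I$ and the row blocks of $\beta$ satisfy $\beta_k'\beta_k=\rho_k$. Write the standardized data matrix as $\sqrt T\,OR$ with $O'O=I$. Let $\mathbb P_0$ be the law under which this matrix is standard Gaussian and independent of $\beta$, which may be random. We use two factorizations. In both, $O$ is Haar and independent of $R$ under $\mathbb P_0$.

- *Triangular:* $R$ is upper triangular with independent entries, $TR_{ii}^2\sim\chi^2_{T-i+1}$ and $R_{il}\sim N(0,1/T)$ for $i<l$.
- *Block:* $R$ is block upper triangular with independent blocks. The diagonal blocks are $W_k^{1/2}$, where $TW_k$ is Wishart with $T-\sum_{l<k}n_l$ degrees of freedom. The entries above them are i.i.d. $N(0,1/T)$.

The true law $\mathbb P$ has density $\Lambda(\sqrt T\,OR\beta)$ with respect to $\mathbb P_0$, where $\Lambda$ is the density of $N(0,\Gamma_T(F))$ with respect to $N(0,I)$. Independent randomization is treated as part of $O$. Every standardized estimator can be written as $\widehat A_j=R'\Theta_jR'^{-1}$, and we denote its gain by $g(\Theta;R,\beta)$. For a block equivariant estimator, $\Theta$ is a function of $O$.

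A *reference pair* $(R^\circ,\beta^\circ)$ consists, under $\mathbb P_0$, of a block factor $R^\circ$ and blocks $\beta^\circ_k=b_k^\circ\rho_k^{1/2}$, where the $b_k^\circ$ are independent Haar $n_k\times r$ frames. Its profile may depend on $T$ but must converge. All limiting quantities refer to the limit $\sigma$. Its law is invariant under $(R^\circ,\beta^\circ)\mapsto(HR^\circ H',H\beta^\circ)$ for block diagonal orthogonal $H$.

The $k$-th block of $R^\circ\beta^\circ$ is a Haar frame times the square root of its Gram matrix, and this Gram matrix tends to $\delta d_k$ by (B.10) below. Multiply each frame by an independent Wishart square root. This gives an $N\times r$ matrix $\xi$ with i.i.d. $N(0,1/T)$ entries such that $(\xi,R^\circ,\beta^\circ)$ is jointly invariant and
$$
\|a-R^\circ\beta^\circ\|_{\rm F}\to0,\qquad\text{where } a_k=\xi_kd_k^{1/2}.
$$
An experiment is *admissible* if, under $\mathbb P_0$, its pair $(R,\beta)$ is coupled with such a triple, independently of $O$, so that $\|R\beta-R^\circ\beta^\circ\|_{\rm F}\to0$. The *block experiment* $(R,\beta)=(R^\circ,\beta^\circ)$ is admissible.

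Put $\Omega=R^\circ R^{\circ\prime}$ and $M=M(F,d^{1/2})$, and let $\Pi_k$ project onto the $k$-th block. Blocks are padded with zeros when convenient. The following lemmas are proved in Section B.3. Lemmas B.2–B.5 hold under $\mathbb P$ in every admissible experiment.

**Lemma B.1** (Fixed point). *(i) The map $\mathcal I_F$ is bounded, both $\mathcal I_F$ and $\mathcal I_d$ are increasing, and $\mathcal I_d(V)\succeq(1-\gamma)V/\gamma$ for all $V\succeq0$.*

*(ii) For $\epsilon>0$, the map $\mathcal T_\epsilon(S)=(1+\epsilon)\mathcal I_d\{\mathcal I_F(S)/(1+\epsilon)\}+\epsilon I$ has a unique fixed point $S_\epsilon\succeq0$, at which its derivative has spectral radius below one. This point is analytic in $\epsilon$, and it decreases to the largest solution $S$ of (2.1) as $\epsilon\downarrow0$.*

*(iii) The matrices $S$ and $V$ have the same range $\mathbb S$, which is invariant under all $F(\omega)$ and $d_k$. If $\mathbb S=\mathbb R^r$, then $\mathcal T_0'(S)[S]\prec S$, and $S_\epsilon$ continues analytically through $\epsilon=0$.*

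**Lemma B.2** (Spectrum). *For continuous $h$ and any $r\times r$ matrix $A$, $T^{-1}\operatorname{tr}\{(\Pi_k\otimes A)h(M)\}\to\int h\,d\mu_{k,A}$. The signed measure $\mu_{k,A}$ is carried by $(0,\infty)$, and*
$$\int x^{-1}d\mu_{k,A}=\delta\operatorname{tr}\{A(I+d_k^{1/2}Vd_k^{1/2})^{-1}\},$$
*with absolute convergence. If $\mathbb S=\mathbb R^r$, the support is bounded away from zero. Moreover, suppose the limiting spectrum for a fixed dictionary entry lies in $[c,\infty)$, with $0<c\le1$. Then its matrix (3.1) has $O_p(1)$ eigenvalues below $c/2$.*

**Lemma B.3** (Recoverable part of $a$). *There is an $N\times r$ function $x$ of $(O,a)$, with $\|x\|_{\rm F}\le\|\xi\|_{\rm F}$ and $\|Mx\|_2\to0$, such that the matrix $X$ with blocks $X_k=x_kd_k^{1/2}$ satisfies*
$$
X_k'X_k,\ X_k'a_k\ \to\ \delta\, d_kV^{1/2}(I+V^{1/2}d_kV^{1/2})^{-1}V^{1/2}d_k. \tag{B.1}
$$
*For every $N\times N$ function $\Theta$ of $O$ with $\|\Theta\|_{\rm op}\le C$ and $\|\Theta\|_{\rm F}^2\le\sqrt T$,*
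$$
\|\Theta(a-X)\|_{\rm F}\to0. \tag{B.2}
$$

**Lemma B.4** (Two metrics). *Put $\varphi_kv=(\delta d_k)^+a_k'v_k$. Uniformly over any $e^{o(T)}$ unit vectors $v,w$ determined by $(O,a)$, and up to $o_p(1)$,*
$$
\begin{aligned}
v'\Omega w&=\sum_k\alpha_kv_k'w_k+\delta^2\sum_{k,l}(\varphi_kv)'d_{k\vee l}\varphi_lw,&\beta^{\circ\prime}R^{\circ\prime}v&=\sum_k\delta d_k\varphi_kv,\\
v'\Omega^{-1}w&=\sum_k\omega_kv_k'w_k-\delta\sum_{k,l}\omega_{k\wedge l}(\varphi_kv)'\rho_{k\vee l}\varphi_lw,\quad&\beta^{\circ\prime}(R^\circ)^{-1}v&=\sum_k\rho_k\varphi_kv .
\end{aligned}
$$

For a subspace $\mathcal X\subset\mathbb R^N$, put
$$Q_1(\mathcal X)=\beta^{\circ\prime}\Pi_{R^{\circ\prime}\mathcal X}\beta^\circ,\qquad Q_2(\mathcal X)=\beta^{\circ\prime}\Pi_{(R^\circ)^{-1}\mathcal X}\beta^\circ.$$
Among all $\Theta_j$ with row and column spaces in $\mathcal X$, the best forecast is $\Pi_{R^{\circ\prime}\mathcal X}\beta^\circ\zeta_t$. Here $\zeta_t$ is the best predictor of $z_t$ from the past of $\Pi_{(R^\circ)^{-1}\mathcal X}y_t$. The gain of this forecast is
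$$
\operatorname{tr}\{Q_1(\mathcal X)\mathcal P(Q_2(\mathcal X))\}. \tag{B.3}
$$
Let $\mathcal X^\circ$ be spanned by the vectors $X_kv$, with $k\le K$ and $v$ in the range of the $k$-th limit in (B.1).

**Lemma B.5** (Best forecast). *We have $Q_i(\mathcal X^\circ)\to Q_i$ for $i=1,2$. Every function $\Theta$ of $O$ satisfies $g(\Theta;R^\circ,\beta^\circ)\le g_K(\sigma)+o_p(1)$.*

We also need a truncation. With probability tending to one, the singular values of $R$ and $R^\circ$ lie between positive constants that depend only on $\gamma$. This follows from (A5) and the contiguity shown in the proof of Lemma B.3. The forecast $\widehat y_t$ then has squared $L^2$ norm $\|\widehat y\|^2\ge c\sum_j\|\Theta_j\|_{\rm F}^2$, while $g\le2\sqrt r\|\widehat y\|-\|\widehat y\|^2$. A large $\Theta$ therefore has negative gain and can be replaced by zero. In upper bounds on the gain we may thus assume
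$$
\sum_j\|\Theta_j\|_{\rm F}^2\le C, \tag{B.4}
$$
with $C$ free of $K$.

### B.2 Proofs of the main results

#### B.2.1 Proof of Proposition 1

The moving average coefficients share the column and row spaces of the $A_j$, by the recursion $\Psi_j=A_j+\sum_{k<j}A_k\Psi_{j-k}$. Those of $\Sigma_\varepsilon^{-1/2}y_t$ therefore have column and row spaces inside the span of $\Sigma_\varepsilon^{-1/2}U_1$ and $\Sigma_\varepsilon^{1/2}U_2$. The coordinates orthogonal to this span are white noise, independent of the others. The others have a continuous positive definite spectral density, and we standardize them to obtain $z_t$. If $F(\omega)v\equiv v$, then $v'z_t$ is white and independent of the orthogonal components, so it can be moved into $w_t$. ∎

#### B.2.2 Proof of Theorem 1

Fix $K$ and $\sigma$. We construct a prior under which every estimator has gain at most $g_K(\sigma)+CK^{-1/2}+o_p(1)$.

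**Step 1** (Removing the covariance). Draw $\beta$ as in Step 2. Let the observed data be $\sqrt T\,ORU$, where $R$ is the triangular factor and $U$ is an independent upper triangular matrix. For any estimator, $\Theta_j=(RU)'^{-1}\widehat A_j(RU)'$ is a function of $(O,RU)$, and the gain is $g(\Theta;R,\beta)$. By (A4) and dominated convergence, the law of $U$ can be chosen so that $(\beta,O,R,RU)$ is within $1/T$ of $(\beta,O,R,U)$ in total variation. We may therefore take $\Theta$ to be a randomized function of $O$.

**Step 2** (Prior on $\beta$). In block $k$, let $\widetilde b_k$ be $n_k\times r$ with independent centered Gaussian entries. The row with global index $i$ has variance $\varrho(i/T)/T$, where
$$
\varrho(u)=\frac{(1-u_{k-1})(1-u_k)}{\delta(1-u)^2}.
$$
This function is chosen so that
$$
\int_{u_{k-1}}^{u_k}\varrho=1,\qquad(1-u)\varrho(u)+\int_u^{u_k}\varrho=\frac{1-u_{k-1}}\delta . \tag{B.5}
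$$
Let $b_k$ be the polar factor of $\widetilde b_k$, and put $\beta_k=b_k\rho_k^{1/2}$. The first identity gives $\|b_k-\widetilde b_k\|_{\rm F}\to0$.

Let $R_{kk}$ be the $k$-th diagonal block of $R$. Under $\mathbb P_0$, row $i$ of $R_{kk}\widetilde b_k$ is $R_{ii}$ times row $i$ of $\widetilde b_k$, plus $T^{-1/2}\eta_i'\Sigma_i^{1/2}$. Here $\Sigma_i$ is the Gram matrix of the later rows of $\widetilde b_k$, and the $\eta_i$ are i.i.d. standard Gaussian and independent of $\widetilde b_k$. Replacing $R_{ii}$ and $\Sigma_i$ by their limits changes the matrix by $o_p(1)$ in Frobenius norm. By (B.5), the result has i.i.d. Gaussian entries.

Hence $R_{kk}b_k$ is within $o_p(1)$ of $(1-u_{k-1})^{1/2}$ times a Haar frame. The same holds for $W_k^{1/2}b_k^\circ$. Identifying the two frames, independently over $k$, gives a coupling with $\|R_{kk}b_k-W_k^{1/2}b_k^\circ\|_{\rm F}\to0$.

**Step 3** (Comparison with a reference pair). By (A5), both $R_{kk}$ and $W_k^{1/2}$ are within $C\sqrt\delta$ of $(1-u_{k-1})^{1/2}I$ in operator norm, with probability tending to one. Thus $\|b_k-b_k^\circ\|_{\rm F}\le C\sqrt\delta$. A product $J_k$ of $r$ plane rotations then maps $b_k$ to $b_k^\circ$ and has $\|J_k-I\|_{\rm op}\le C\sqrt\delta$.

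Let $J=\operatorname{diag}(J_k)$, let $R_{\rm off}$ be the part of $R$ above the diagonal blocks, and put
$$
R^\circ=\operatorname{diag}(W_k^{1/2})+R_{\rm off}J',\qquad\beta^\circ=J\beta .
$$
Since $R_{\rm off}$ is independent of the variables in Step 2, this is a reference pair. Also $\|R\beta-R^\circ\beta^\circ\|_{\rm F}\to0$, so the experiment is admissible. Finally, $\|R-R^\circ\|_{\rm op}+\|\beta-\beta^\circ\|_{\rm F}\le C\sqrt\delta$ with probability tending to one. By contiguity this also holds under $\mathbb P$.

Under (B.4), the gain is Lipschitz in $(R,\beta)$ for these norms, with a constant depending only on $F$ and $\gamma$. Lemma B.5 now gives the required bound.

**Step 4** (Conclusion). Applying this bound to the estimator of Theorem 3 gives $g_{K'}\le g_K+CK^{-1/2}$ for all $K$ and $K'$. So $g_K$ converges to $g^*=\sup_Kg_K$ at the stated rate. Part (i) follows from Step 3 with $K$ large, and part (ii) from Theorem 3. ∎

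#### B.2.3 Proof of Theorem 2

The first assertion is Lemma B.5 and Theorem 3 with $K=1$, and the formula is (2.2). Write $(S^1,V^1)$ and $\mathbb S^1$ for the solution and its range when $K=1$. In this case $\mathcal T_0=\gamma^{-1}(1-\gamma)\m{I}_F$, that is, $\mathcal I_F$ multiplied by $(1-\gamma)/\gamma$. By (B.6), $\mathcal T_0'(0)$ has spectral radius $(1-\gamma)\lambda/\gamma$.

If $S^1=0$, this radius is at most one by Lemma B.1(ii) and continuity. The flat profile then has $V=0$, so $g_K=0$ for all $K$.

If $S^1\neq0$, restrict to $\mathbb S^1$. By (B.7) and Lemma B.1(iii), $\mathcal T_0(sS^1)/s$ is nonincreasing in $s$ and strictly decreasing at $s=1$. Hence $\mathcal T_0'(0)[S^1]\succ S^1$, and the radius exceeds one. The matrix $P^1=\mathcal P(S^1(I+S^1)^{-1})$ has its range in $\mathbb S^1$. It is nonzero because $z_t$ is not white on $\mathbb S^1$. Thus $g_1>0$, and it remains to show that $g_2>g_1$.

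**Step 1** (The infimum is attained). Let $\sigma^{(i)}\to\sigma$. By Lemma B.5, at profile $\sigma^{(i)}$ and a large enough sample size, Algorithm 1 has gain at most $g_2(\sigma^{(i)})+1/i$ with probability at least $1-1/i$. Along these sample sizes, Section B.2.4 bounds its gain below by $g_2(\sigma)-\epsilon_p-o_p(1)$, where $\epsilon_p\to0$ as $p\to\infty$. So $g_2(\cdot)$ is lower semicontinuous on a compact set. It suffices to prove $g_2(\sigma)>g_1$ for each $\sigma$.

**Step 2** (Conditions for equality). Lemma B.1(i) and monotone iteration give $V\succeq V^1$ and
$$
S-S^1=\Big\{\mathcal I_d(V)-\frac{1-\gamma}\gamma V\Big\}+\frac{1-\gamma}\gamma(V-V^1),
$$
with both terms positive semidefinite. Put $q(V)=V\{(1+\gamma)V+\gamma I\}^{-1}$. Schur complements with respect to the $(0,0)$ blocks of $L_1$ and $L_2$ show that $Q_1\succeq q(V)\succeq q(V^1)$ and $Q_2\succeq S^1(I+S^1)^{-1}$. Hence $g_2(\sigma)\ge g_1$.

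Suppose equality holds, and take $v\ne0$ in the range of $P^1$. Then $Q_1v=q(V)v=q(V^1)v$. Put $w=\{(1+\gamma)V+\gamma I\}^{-1}v$ and $u=u_1$. The second equality shows that $w$ lies in $\mathcal N=\mathbb S^1\cap\ker(V-V^1)$. The first says that $\{V^{1/2}D_1-(L_1)_{10}(L_1)_{00}^{-1}V^{1/2}\}v=0$, that is,
$$
V^{1/2}\{uD_1V+\gamma D_1-(1-u)(\gamma-u)I\}w=0. \tag{$*$}
$$

**Step 3** ($S-S^1$ vanishes on $\mathcal N$). Complexify, and put $m=m_F(S^1)$ and $C_\omega=F_{S^1}(\omega)m^{-1}-I$. These operators preserve $\mathbb S^1$ and are self-adjoint for the inner product given by $m^{-1}$. They have no common null vector, since such a vector would be fixed by every $F(\omega)$.

At a vector of $\mathcal N$, the quadratic form of $\mathcal I_F$ is constant along the segment from $S^1$ to $S$. By (B.6), $C_\omega\mathcal N\subset\ker(S-S^1)\cap\mathbb S^1\subset\mathcal N$. Self-adjointness and the absence of a common null vector imply that the spaces $C_\omega\mathcal N$ span $\mathcal N$. Therefore $(S-S^1)w=0$.

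**Step 4** (Contradiction). It follows that $\mathcal I_d(V)w=(1-\gamma)Vw/\gamma$. So in (B.8), with $x=w+Vw/\gamma$, the choice $y=w/\gamma$ is optimal for each $k$. The first-order condition is $V(d_k-I/\gamma)w=0$, which gives $\gamma V^{1/2}D_1w=(\gamma-u)V^{1/2}w$. Substituting into $(*)$ and multiplying by $w'V^{1/2}$ yields
$$
w'VD_1Vw+(\gamma-u)w'Vw=0 .
$$
This is impossible for a nonzero $w\in\mathbb S^1$. ∎

#### B.2.4 Proof of Theorem 3

By compactness, it suffices to consider matrices $B$ whose profiles converge to some $\sigma$. We show that $g(\widehat A)\ge g_K(\sigma)-\epsilon_p-o_p(1)$, where $\epsilon_p\to0$ does not depend on $\sigma$. By block equivariance, we may take the training sample to be the block experiment, with $R_Y=R^\circ$. Constants here may depend on $K$. The range $\widehat{\mathcal X}$ of $\widehat X$ has dimension at most $K\log^3T$.

**Step 1** (The candidate space contains $X$). By Lemma B.1(iii), $M$ splits along $\mathbb S\oplus\mathbb S^\perp$. By (B.1), the part of $X$ belonging to $\mathbb S^\perp$ tends to zero. By Lemma B.2, the part $M_{\mathbb S}$ of $M$ has limiting spectrum in some $[2c,\infty)$ with $0<c\le1$.

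For any $0<\epsilon<c$, some fixed dictionary entry has a matrix within $\epsilon$ of $M_{\mathbb S}$ in operator norm. By Lemma B.2, all its eigenvectors with eigenvalues below $c/2$ are retained, with probability tending to one. Since $\|Mx\|_2\to0$, the $\mathbb S$-part of $x$ is within $C\epsilon/c+o_p(1)$ of their span. As $\epsilon$ is arbitrary, $\Pi_{\widehat{\mathcal X}}X=X+o_p(1)$. With (B.2) and Lemma B.5, this gives
$$
\Pi_{\widehat{\mathcal X}}a=X+o_p(1),\qquad Q_i(\widehat{\mathcal X})\succeq Q_i-o_p(1)I .
$$
The $p$-lag version of $\mathcal P$ converges to $\mathcal P$ uniformly, by Dini's theorem. So by (B.3), the best $p$-lag forecast on $\widehat{\mathcal X}$ has the required gain. This forecast is
$$
\widehat U_1(\widehat U_1'\widehat U_1)^{-1}\widehat U_1'\beta\,\zeta_t,\qquad\zeta_t=\sum_{j\le p}\kappa_js_{t-j},
$$
where $\zeta_t$ is the best $p$-lag predictor of $z_t$ and $\sum_j\|\kappa_j\|_{\rm F}^2\le C$.

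**Step 2** (Validation). On the validation sample, $s_t$ equals $\widehat U_2'\beta z_t$ plus Gaussian white noise that is fresh given $\{z_t\}$ and the training data. The sample autocovariances of $z_t$ converge by ergodicity. The terms involving the noise have conditional mean squared Frobenius error $O_p(T^{-1/2}\log^6T)$. The singular values of $\widehat U_2$ are bounded above and below. Hence, in operator norm,
$$
\widehat C=\widehat X'\Omega^{-1}\widehat X+o_p(1),\qquad\widehat\Phi_j=\widehat U_2'\beta\kappa_j+o_p(1).
$$

**Step 3** (From the predictor metric to the response metric). Regard $\varphi_k$ as a matrix in the $k$-th block basis of $\widehat X$, and put $\psi_{lk}=\rho_l^{1/2}\varphi_k$ for $k\le l$. Lemma B.4, applied to a net of the unit sphere of $\widehat{\mathcal X}$, gives $H_{kl}=\psi_{lk}'\psi_{ll}+o_p(1)$. The range of $\rho_l$ lies in that of $d_k$, so Step 1 and (B.1) give
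$$
\psi_{lk}\psi_{lk}'\to\delta^{-1}\rho_l^{1/2}V^{1/2}(I+V^{1/2}d_kV^{1/2})^{-1}V^{1/2}\rho_l^{1/2}.
$$
Since $V$ and $d_k$ are bounded uniformly in $\sigma$, we have $\psi_{lk}\psi_{lk}'\preceq C\psi_{ll}\psi_{ll}'+o_p(1)I$. Consequently
$$
E_{kl}\psi_{ll}'=\psi_{lk}'\{I-p^{-1}(\psi_{ll}\psi_{ll}'+p^{-1}I)^{-1}\}+o_p(1)=\psi_{lk}'+O(p^{-1/2})+o_p(1).
$$
By Lemma B.4, the $l$-th block of $\widehat U_2'\beta$ is $\psi_{ll}'\rho_l^{1/2}+o_p(1)$. The same lemma and $\delta d_k=\sum_{l\ge k}c_{kl}\rho_l$ then show that
$$
\widehat E\,\widehat U_2'\beta=\widehat U_1'\beta\qquad\text{and}\qquad\widehat L=\widehat U_1'\widehat U_1
$$
up to $O(p^{-1/2})+o_p(1)$ in operator norm.

The matrix $\widehat L^{-1}\widehat E\widehat U_2'\beta\kappa_j$ has rank at most $r$, and we take $p\ge r$. The truncation defining $\widehat G_j$ therefore turns the operator norm error $o_p(1)$ of Step 2 into a Frobenius error $o_p(1)$. The output is thus within $O(p^{-1/2})+o_p(1)$ in $L^2$ of the forecast in Step 1. ∎

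### B.3 Proofs of the five lemmas

#### Proof of Lemma B.1

For $D=F$ or $D=d$, and $m=m_D(S)$, differentiation gives
$$
\mathcal I_D'(S)[A]=m^{-1}\int(D_S-m)A(D_S-m)\,m^{-1}. \tag{B.6}
$$
Using $D_SSD_S=D_S-(I+DS)^{-1}D(I+SD)^{-1}$, we also obtain
$$
\begin{aligned}
&\mathcal I_D(S)-\mathcal I_D'(S)[S]=m^{-1}\Delta_Dm^{-1},\\
&\Delta_D=\int\{(I+DS)^{-1}-m\}D\{(I+SD)^{-1}-m\}\succeq0 .
\end{aligned}\tag{B.7}
$$
So $\mathcal I_D$ is increasing, vanishes at zero, and has $\mathcal I_D(sS)/s$ nonincreasing in $s>0$. The harmonic–arithmetic mean inequality gives $\mathcal I_F\preceq\int F^{-1}-I$. Next,
$$
x'm_d(V)x=\delta\sum_k\min_y\{(x-Vy)'d_k(x-Vy)+y'Vy\}. \tag{B.8}
$$
The common choice $y=(\gamma I+V)^{-1}x$ gives $m_d(V)\preceq\gamma(\gamma I+V)^{-1}$. This proves (i).

The map $\mathcal T_\epsilon$ is bounded in $S$ and increasing in both $S$ and $\epsilon$, so iteration from zero gives a fixed point. For $0\le s\le1$,
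$$\mathcal T_\epsilon(sS)\succeq s\mathcal T_\epsilon(S)+(1-s)\epsilon I.$$
If $S$ and $\widetilde S$ are fixed points, the largest $s\le1$ with $\widetilde S\succeq sS$ must therefore be one. This gives uniqueness. The derivative preserves the positive semidefinite cone, and $\mathcal T_\epsilon'(S_\epsilon)[S_\epsilon]\preceq S_\epsilon-\epsilon I$. Its spectral radius is thus below one, and the implicit function theorem gives analyticity. Iterating $\mathcal T_\epsilon$ from a fixed point of $\mathcal T_{\epsilon'}$, $0\le\epsilon'<\epsilon$, shows that this point lies below $S_\epsilon$. This proves (ii).

For (iii), note that $m_F(S)=m_d(V)=m=(I+S+V)^{-1}$. If $Sv=0$, then $Vv=0$ by (i), so $mv=v$. Since
$$D-D_S=DS^{1/2}(I+S^{1/2}DS^{1/2})^{-1}S^{1/2}D,$$
we get $SF(\omega)v=0$ and $Vd_kv=0$. In particular $\ker S$ is invariant under $F$.

Next, $\Delta_Fm^{-1}v=0$ implies that $SF(\omega)v$ is constant in $\omega$, so $S\{F(\omega)-I\}v=0$. The component of $v$ in the range of $S$ is then fixed by every $F(\omega)$, and it vanishes by Assumption 1. By (B.7), this applies whenever $Vv=0$. Hence $\ker V=\ker S$, and this space is invariant under each $d_k$ as well.

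If $S\succ0$, the same implication gives $\Delta_F\succ0$. The interval on which $d=0$ contributes $(1-\gamma)A$ to (B.6). The chain rule and (B.7) then give $\mathcal T_0'(S)[S]\prec S$, so the implicit function theorem applies at $\epsilon=0$. ∎

#### Proof of Lemma B.2

Given $R\beta$ and $OR\beta$, the matrix $O$ is uniform subject to the latter value. It can therefore be generated from a Haar matrix by $r$ reflections. These change (3.1) by a matrix of bounded rank, so we may assume that $O$ is Haar.

Extend $O$ to a square matrix and $d$ by zero. By (A1) and (A2), the extended $M$ converges in moments, jointly with the $\Pi_k$, to $\mathsf M=I+d^{1/2}(F^{-1}-I)d^{1/2}$. Here the entries of $F$ are free from the block projections. With $V_\epsilon=\mathcal I_F(S_\epsilon)$, put
$$
\mathsf G_1=(F^{-1}+S_\epsilon)^{-1},\qquad\mathsf W=(1+\epsilon)I+d^{1/2}V_\epsilon d^{1/2},\qquad\mathsf G_2=d^{1/2}\mathsf W^{-1}d^{1/2}.
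$$
The fixed-point equation says that $\mathsf G_1$ and $\mathsf G_2$ have the same entrywise mean $m=(I+S_\epsilon+V_\epsilon)^{-1}$. Moreover $\mathsf M+\epsilon I=\mathsf W+d^{1/2}(\mathsf G_1^{-1}-m^{-1})d^{1/2}$.

Let $\mathsf Y=m^{-1}(\mathsf G_1-m)m^{-1}$. For large $\epsilon$ we have $\|\mathsf Y\|=O(1)$ and $\|\mathsf G_2-m\|=O(1/\epsilon)$, so the Woodbury identity gives
$$
(\mathsf M+\epsilon I)^{-1}=\mathsf W^{-1}+\mathsf W^{-1}d^{1/2}\sum_{n\ge0}\mathsf Y\{(\mathsf G_2-m)\mathsf Y\}^n\,d^{1/2}\mathsf W^{-1}.
$$
The entries of $\mathsf Y$ and $\mathsf G_2-m$ are centered. By freeness, the series contributes nothing to the trace against $\Pi_k\otimes A$. Hence, for large $\epsilon$,
$$
\int\frac{d\mu_{k,A}(x)}{x+\epsilon}=\delta\operatorname{tr}\big[A\{(1+\epsilon)I+d_k^{1/2}V_\epsilon d_k^{1/2}\}^{-1}\big].
$$
The right side is analytic along $(0,\infty)$, and through zero if $\mathbb S=\mathbb R^r$. The Stieltjes transform of a positive measure is singular at the left end of its support. Taking $A=I$ thus shows that the support lies in $[0,\infty)$, and is bounded away from zero if $\mathbb S=\mathbb R^r$. The identity extends to all $\epsilon>0$. Since $|\mu_{k,A}|\le\|A\|_{\rm op}\mu_{k,I}$, letting $\epsilon\downarrow0$ gives the formula and excludes an atom at zero.

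For a dictionary entry, replacing the banded Toeplitz matrix by its circulant version is a perturbation of bounded rank. Write $O=G(G'G)^{-1/2}$, where $G$ is the $T\times N$ off-diagonal corner of a GOE matrix of order $T+N$. This corner is well conditioned because $\gamma<1$. The circulants on the first $T$ coordinates and the block projections on the last $N$ commute and converge strongly. The last assertion now follows from (A3) and uniform polynomial approximation. ∎

#### Proof of Lemma B.3

**Step 1** (Change of measure). Let $f_F$ and $f_I$ be the densities of $Z'Z/T$ when the $T\times r$ matrix $Z$ has covariance $\Gamma_T(F)$ and $I$, respectively. For fixed $b$,
$$\mathbb E_0\Lambda(\sqrt T\,Ob)=\ell(b'b),\qquad \ell=f_F/f_I.$$
Since $\Gamma_T(F)\succeq cI$, the characteristic function of $f_F$ at a symmetric matrix $A$ has modulus at most $(1+4c^2\|A\|_{\rm op}^2/T^2)^{-T/4}$. Fourier inversion gives $f_F\le CT^{r(r+1)/4}$. The Wishart formula gives $f_I(W)\ge cT^{r(r+1)/4}\exp(-T\|W-I\|_{\rm F}^2)$ for $\|W-I\|_{\rm F}\le1/2$. On this set, therefore, $\ell(W)\le C\exp(T\|W-I\|_{\rm F}^2)$.

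Under $\mathbb P$, we have $\beta'R'R\beta=I+O_p(T^{-1/2})$. So the joint law of all variables other than $O$ is contiguous to its law under $\mathbb P_0$. In particular, $\|R\beta-a\|_{\rm F}\to0$ under $\mathbb P$. Define a finite measure by
$$
d\nu=\Lambda(\sqrt T\,Oa)\exp(-T\|a'a-I\|_{\rm F}^2)\,1_{\{\|a'a-I\|_{\rm F}\le1/2\}}\,d\mathbb P_0 .
$$
Its mass is at most $C$. As $\log\Lambda$ is a quadratic form with a bounded matrix, plus a constant, the log ratio of the densities of $\mathbb P$ and $\nu$ is $o_p(T)$ under $\mathbb P$. Hence
$$
\nu(\mathcal E_T)\le Ce^{-cT}\quad\Longrightarrow\quad\mathbb P(\mathcal E_T)\to0. \tag{B.9}
$$

**Step 2** (A quadratic identity). Given $O$, the $\nu$-density of $\xi$ is proportional to $\exp(-T\xi'M\xi/2)$ times the last two factors above. Let $A$ be an $Nr\times Nr$ function of $O$ with $\|A\|_{\rm op}\le1$. For $\epsilon>0$ and small $t>0$, consider the event
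$$
\xi'MA\xi-T^{-1}\operatorname{tr}A<-\epsilon,\qquad\|\xi\|_2^2\le r,\qquad\|a'a-I\|_{\rm F}\le t .
$$
On it, the injective map $\xi\mapsto(I+tA)\xi$ multiplies density times volume by at least $\exp\{T(t\epsilon-Ct^2)\}$. Since the image has mass at most $C$, the event has exponentially small $\nu$-mass for small $t$. Its last two conditions hold with $\mathbb P$-probability tending to one. Applying this also to $-A$ and using (B.9), we obtain
$$
\xi'MA\xi-T^{-1}\operatorname{tr}A\to0,
$$
with probability bounds that do not depend on $A$.

**Step 3** (The near-null space). Let $\epsilon_T\ge T^{-1/4}$ tend to zero slowly. Let $\Pi$ be the spectral projection of $M$ on $[-\epsilon_T,\epsilon_T]$, and let $M^\dagger$ be the inverse of $M$ on the complement, extended by zero. Put $x=\Pi\xi$, so that $\|Mx\|_2\to0$. This is a function of $(O,a)$, because $M$ is the identity on the kernel of $\operatorname{diag}(I\otimes d_k)$.

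Apply Step 2 to $\epsilon_TM^\dagger A\Pi$ and $\epsilon_TM^\dagger A(I-\Pi)$. If $\epsilon_T$ decreases slowly enough, then
$$
(\xi-x)'Ax\to0,\qquad(\xi-x)'A(\xi-x)-T^{-1}\operatorname{tr}(M^\dagger A)\to0 .
$$
Taking $A=\Pi_k\otimes A_0$ and using Lemma B.2 gives $(\xi_k-x_k)'x_k\to0$ and
$$(\xi_k-x_k)'(\xi_k-x_k)\to\delta(I+d_k^{1/2}Vd_k^{1/2})^{-1}.$$
Since $\xi_k'\xi_k\to\delta I$, this proves (B.1). For (B.2), take $A=\mathbf e(\Theta'\Theta\otimes I)\mathbf e$ with $e_k=d_k^{1/2}$. Its trace term is at most $C\sqrt T/(T\epsilon_T)\to0$. ∎

#### Proof of Lemma B.4

Work first under $\mathbb P_0$, and drop the superscripts on $(R^\circ,\beta^\circ)$. Realize $R$ as the factor of a standard Gaussian matrix $Y$. Let $Y_k$ consist of its first $k$ column blocks, and let $P_k$ project onto their span. A subscript $>k$ means that the first $k$ blocks are set to zero. With $b=R\beta$ and $k\le l$, we claim that
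$$
\begin{gathered}
b_{>k}'b_{>l}\to D_l,\qquad b_{>k}'\Omega b_{>l}\to(1+\gamma-u_k-u_l)D_l,\\
b_{>k}'\Omega^{-1}b_{>l}\to\sigma_l/(1-u_k).
\end{gathered}\tag{B.10}
$$

The matrix $W=Y'(I-P_l)Y/T$ is a normalized Wishart matrix on the blocks after $l$. The first limit is that of $\beta_{>l}'W\beta_{>l}$.

For the second, $R'b_{>l}=W\beta_{>l}$, and $\beta_{>l}'W^2\beta_{>l}\to(1+\gamma-2u_l)D_l$. On the blocks after $l$, the difference $R'b_{>k}-R'b_{>l}=Y'(P_l-P_k)Y\beta/T$ is independent of $W$. Its product with $\beta_{>l}$ tends to $(u_l-u_k)\sigma_l$, so it adds $(u_l-u_k)D_l$.

For the third, $R^{-1}b_{>k}$ consists of $-Y_k^+Y\beta_{>k}$ on the first $k$ blocks and $\beta_{>k}$ on the others. The matrix $Y\beta_{>l}$ is independent of $Y_l$, so terms linear in it vanish in the limit. What remains is $\sigma_l\{1+\operatorname{tr}(Y_k'Y_k)^{-1}\}+o_p(1)$, and $\operatorname{tr}(Y_k'Y_k)^{-1}\to u_k/(1-u_k)$.

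The same representations give
$$
T^{-1}\sum_{l>k}\operatorname{tr}(\Pi_l\Omega)\to(1-u_k)(\gamma-u_k),\qquad T^{-1}\sum_{l\le k}\operatorname{tr}(\Pi_l\Omega^{-1})\to\frac{u_k}{1-u_k}. \tag{B.11}
$$
Thus the average diagonal entries of $\Omega$ and $\Omega^{-1}$ in block $k$ tend to $\alpha_k$ and $\omega_k$. Differencing (B.10) gives, for $k\le l$,
$$
a_k'\Omega a_l\to1_{\{k=l\}}\alpha_k\delta d_k+\delta^2d_l,\qquad a_k'\Omega^{-1}a_l\to1_{\{k=l\}}\omega_k\delta d_k-\delta\omega_k\rho_l .
$$
All these limits hold under $\mathbb P$ by contiguity.

Let $\mathcal A$ be the span of the columns of all the $a_k$. Under $\mathbb P_0$, given $(O,a)$, the law of $\Omega$ is invariant under block rotations that fix $\mathcal A$. Averaging $\Omega^{\pm1}$ over them keeps its compression to $\mathcal A$, removes the cross terms, and leaves a multiple of the identity on the rest of each block. By (A5), while $\|\Omega^{\pm1}\|_{\rm op}\le C$, each bilinear form is within $\epsilon$ of this average except with conditional probability $Ce^{-c\epsilon^2T}$.

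A union bound and (B.9) give the two bilinear formulas. The other two follow from $\beta'R'v=a'v+o_p(1)$ and $\beta'R^{-1}v=a'\Omega^{-1}v+o_p(1)$. ∎

#### Proof of Lemma B.5

By Lemma B.4, the limits of $Q_i(\mathcal X^\circ)$ depend only on the limiting Gram matrices of $(a_k,X_k)$. Let $h=aV^{1/2}+\eta$, where $\eta$ has fresh i.i.d. $N(0,1/T)$ entries. By (B.1), these Gram limits are unchanged if $X_k$ is replaced by
$$h_k(I+V^{1/2}d_kV^{1/2})^{-1}V^{1/2}d_k.$$
The remaining directions in the span of $h_k$ are $h_kv$ with $d_kV^{1/2}v=0$. They carry no signal and are asymptotically orthogonal to the others in both metrics. We may therefore use the span of $h_{>0},\dots,h_{>K-1}$.

By (B.10) and (B.11), the Gram matrices of the $R^{\circ\prime}h_{>k}$ and of the $(R^\circ)^{-1}h_{>k}$ tend to $L_1$ and $L_2$. These are positive definite, since the $h_{>k}$ form a well-conditioned system. The products with $\beta^\circ$ tend to $D_kV^{1/2}$ and $\sigma_kV^{1/2}$. This proves the first assertion.

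Let $\widehat y^{\,*}$ be the best forecast on $\mathcal X^\circ$, and let $\widehat y$ be the forecast given by $\Theta$, which satisfies (B.4). In the $L^2$ space of the independent copy,
$$
g(\Theta;R^\circ,\beta^\circ)=2\langle y,\widehat y\rangle-\|\widehat y\|^2\le\|\widehat y^{\,*}\|^2+2\langle y-\widehat y^{\,*},\widehat y\rangle .
$$
The first term on the right is (B.3), which tends to $g_K(\sigma)$. The inner product equals $\sum_j\operatorname{tr}(\Theta_j'N_j)$, where
$$N_j=R^\circ\,\mathbb E\{(y_t-\widehat y_t^{\,*})y_{t-j}'\}(R^\circ)^{-1}.$$
Let $X^\circ$ be an orthonormal basis of $\mathcal X^\circ$, and put $b=R^\circ\beta^\circ$. The autocovariances of $y$ are $I$ at lag zero and $\beta^\circ\Gamma(j)\beta^{\circ\prime}$ at other lags. Since $F$ is bounded above and below,
$$
N_j=(b,\ \Omega X^\circ)\,C_j\,(\Omega^{-1}b,\ \Omega^{-1}X^\circ)',\qquad\sum_j\|C_j\|_{\rm F}^2\le C .
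$$
By the optimality of $\widehat y^{\,*}$, we have $\Pi_{\mathcal X^\circ}N_j\Pi_{\mathcal X^\circ}=0$. Put $\bar\Theta=\{\sum_j(\Theta_j'\Theta_j+\Theta_j\Theta_j')\}^{1/2}$, a function of $O$ with bounded Frobenius norm. By the Cauchy–Schwarz inequality, it suffices to show that
$$
\|\bar\Theta(I-\Pi_{\mathcal X^\circ})v\|_2\to0
$$
for each of the boundedly many columns $v$ of $a$, $\Omega X^\circ$, $\Omega^{-1}a$ and $\Omega^{-1}X^\circ$.

By (B.1), $(I-\Pi_{\mathcal X^\circ})a_k=a_k-X_k+o_p(1)$. So (B.2), applied to $\bar\Theta\Pi_k$, proves the claim for all bounded vectors in $\mathcal A+\mathcal X^\circ$. For the other columns, apply Lemma B.4 to all right singular vectors of $\bar\Theta(I-\Pi_{\mathcal X^\circ})$. The squared singular values have a bounded sum, so $\Omega^{\pm1}$ may be replaced by the explicit operators of that lemma. These map $\mathcal A+\mathcal X^\circ$ boundedly into itself, which completes the proof. ∎
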